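# A Robust Game for Linear Programming: Zero-Sum Extensive-Form Games Are P-Complete at Inverse-Polylogarithmic Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brooks and Reny (2023) associate with each linear programming (LP) problem a matrix game whose exact equilibria solve it. We ask what can be recovered from play that is only roughly optimal. For each LP problem with integer data of total length $N$, we construct in logarithmic space a zero-sum extensive-form game with perfect recall, polynomial size, and payoffs in $[0,1]$. Every strategy of the maximizer that is optimal to within $\gamma/(\log N)^2$, for an absolute constant $\gamma>0$, spells out an exact saddle point or unbounded direction. The construction applies to any polynomial-time computation. Hence approximating the value of such a game with $S$ nodes to within $1/(\log S)^2$ is P-complete, although the same task for matrix games is in NC. If size $N^{O(\log\log N)}$ is allowed, any fixed error below $1/2$ can be tolerated.

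Keywords: Extensive-form games, linear programming, approximate equilibrium, P-completeness.

JEL Codes: C61, C63, C72.

## 1 Introduction

Dantzig's (1951) reduction of linear programming (LP) to zero-sum games appeared in the same volume as Brown's (1951) method of fictitious play. Together they suggest solving an LP problem by turning it into a game and letting two players learn to play. For this to work, every equilibrium must solve the problem, and that conclusion must survive when play is only approximately optimal.

The first requirement has been met. Adler (2013) repaired the degenerate case in Dantzig's argument. Brooks and Reny (2023) gave a game in which every equilibrium yields a saddle point or an unbounded direction, and von Stengel (2024) gave another. Adler and von Stengel (2026) simplify these games and show that, for rational data, they can be built and decoded in NC, that is, in polylogarithmic time on polynomially many processors. Since LP is P-complete (Dobkin, Lipton, and Reiss, 1979; Khachiyan, 1979), the players and not the designer must then be doing the work, unless NC = P.

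These games do not meet the second requirement. Brooks and Reny, for example, recover a saddle point by multiplying a strategy by a "solution bound" that can be exponential in the length of the data. No other matrix game of polynomial size can tolerate inverse-polylogarithmic errors either, if the solution is to be read from the strategies alone (Remark 1).

We show that an extensive-form game can. For integer data of length $N$, our game has polynomial size, each of its payoffs depends on at most one bit of the data, and accuracy of order $1/(\log N)^2$ determines an exact solution (Theorem 1). It follows that approximating zero-sum games with perfect recall is P-complete at inverse-polylogarithmic accuracy (Corollary 1). Matrix games can be solved to that accuracy in NC (Luby and Nisan, 1993). So the two kinds of game, which are equivalent for exact solution, are not equivalent for rough solution unless NC = P. A second game, of size $N^{O(\log\log N)}$, tolerates any fixed error below $1/2$ (Theorem 2).

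The closest earlier result is due to Feige and Kilian (1997). They show that a referee who questions two competing players in private can decide any problem in exponential time. Scaled down, their protocol tolerates constant error but exchanges polylogarithmically many bits, so its game tree has quasi-polynomial size. From them we take private questioning, the search through fingerprints of a computation, and the idea of setting two searches against each other. Kalai, Raz, and Regev (2016) use no-signaling proofs to obtain hardness of approximation for LP over a fixed polytope, also at quasi-polynomial size. Trevisan and Xhafa (1998) prove P-completeness for the *exact* solution of positive LP.

A tree of polynomial size leaves room for only $O(\log N)$ bits along a play, chance moves included. The referee must therefore reuse one fingerprint key throughout a search, and a player who knows the key can defeat the fingerprints. Our remedy is a chain of interrogations, neighbors in which look identical to one of the players. Along the chain, a whole search is erased one question at a time, until its key is secret again. A player who cheats must either risk being caught or behave differently at the two ends of some link, and the payoffs penalize both.

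## 2 Preliminaries

Logarithms are to base 2. An *LP problem* $(A,b,c)$ consists of the program $\max\{c^\top x: Ax\le b,\ x\ge0\}$ and its dual. Following Brooks and Reny (2023), a *solution* is a non-negative pair $(x,y)$ that is either

- a *saddle point*: $Ax\le b$, $A^\top y\ge c$, and $c^\top x=b^\top y$; or
- an *unbounded direction*: $Ax\le0$, $A^\top y\ge0$, and $c^\top x>b^\top y$.

Every LP problem has a solution. We take the data to be integers, written as a binary string $D$ of length $N\ge4$. After normalizing $c^\top x-b^\top y=1$ in the second case, both cases are systems of linear inequalities. A rational solution can therefore be computed in polynomial time (Khachiyan, 1979). Fix one such algorithm, and let $\mathrm{sol}(D)$ be its output, padded to a length that depends only on $N$.

Any polynomial-time algorithm is simulated on inputs of length $N$ by a circuit that can be written down in space $O(\log N)$ (Ladner, 1975). A *circuit* has gates $0,\dots,n-1$. Each is either an *input gate*, which holds one bit of $D$, or the NAND of two earlier gates. Certain gates are designated as *outputs*. We write $v\in\mathbb F_2^n$ for the vector of true gate values, and we freely pad a circuit with unused input gates.

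A *game* is a finite two-person constant-sum game in extensive form, with chance moves and perfect recall. Its *size* is its number of nodes. The *proposer* (he) receives a payoff in $[0,1]$, and the *challenger* (she) receives one minus that payoff. A behavior strategy of the proposer is *$\varepsilon$-optimal* if it guarantees him the value minus $\varepsilon$.

We describe games by means of a referee. A *question* is a linear map $f:\mathbb F_2^n\to\mathbb F_2^d$. A player who is asked it sees the map and replies privately with an element of $\mathbb F_2^d$. The *truthful* reply is $f(v)$. The *discrepancy* is the sum of the two players' replies. A linear map $f:\mathbb F_2^n\to\mathbb F_2$ is *disputed* if the players have claimed different values for it.

**Lemma 1.** *Let $n$ be a power of 2, and let $f$ be disputed and involve only gates numbered at most $g$. With at most $\log n+1$ questions of at most two bits each, the referee can either* catch *one player or find a* witness*, meaning a gate $w<g$ whose value both players have been asked and on which they disagree. A player whose claim and replies are all true is never caught. The referee consults at most one bit of $D$, and only to decide who is caught.*

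*Proof.* Halve the set of gates and write $f=f'+f''$ accordingly. Ask for $f'$, infer each player's claim about $f''$, and keep whichever part is disputed. After $\log n$ rounds the disputed map is either zero or the value of one gate $g'\le g$.

If it is zero, or if $g'$ is an input gate, catch the player whose claim is false. Otherwise ask for the two predecessors of $g'$. If the players disagree on one of them, it is a witness. If they agree on both, catch the player whose claim about $g'$ differs from the NAND of the agreed values. □

The next lemma combines the noisy binary search of Feige, Raghavan, Peleg, and Upfal (1994), used as in Nisan (1993), with the small-bias construction of Alon, Goldreich, Håstad, and Peralta (1992).

**Lemma 2.** *Let $k=2^\kappa\ge16$, and let $F$ be the field with $q=k^{40}$ elements. There is a procedure that draws two random elements of $F$, adaptively requests the values of at most $32\kappa$ $\mathbb F_2$-linear maps $F^k\to\mathbb F_2$ at an unknown $e=(e_0,\dots,e_{k-1})$, and returns $j\in\{0,\dots,k-1\}$ such that:*

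*(a) Whatever the replies, either $j=k-1$ or some map that depends only on $e_0,\dots,e_j$ received the reply 1.*

*(b) If the replies are the values at a fixed $e$, then $e_0=\dots=e_{j-1}=0$ with probability at least $1-2/k^2$.*

*Proof.* To *test* $i\ge1$, request four linear maps of $(e_0,\dots,e_{i-1})$, specified below. The test *fires* if some reply is 1. A test of $0$ requests nothing and never fires.

The procedure walks for $4\kappa$ steps on the binary tree of dyadic subintervals of $\{0,\dots,k-1\}$, starting at the root. In each step it tests the first element of the current interval, and moves to the parent if the test fires. Otherwise, if it is at a leaf, it stays. If it is not, it tests the first element of the right half, and moves to the left half if that test fires and to the right half if not. It returns the last element of the final interval. If any visited interval ends at $j<k-1$, then a test of $j+1$ has fired. This proves (a).

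For (b) we may assume $e\ne0$. Let $j^*$ index its first nonzero entry. A test of $i\le j^*$ never fires. So the walk never lies wholly to the left of $j^*$, and it never leaves the leaf $j^*$. Say that a step *errs* if in it a test of some $i>j^*$ does not fire. Until the leaf $j^*$ is reached, a step that does not err reduces the distance to that leaf by one, and a step that errs increases it by at most one. Failure therefore requires more than $3\kappa/2$ erring steps. If the maps were independent and uniformly random, each step would err with conditional probability at most $2^{-4}$. The failure probability would then be at most $2^{4\kappa}2^{-6\kappa}=k^{-2}$.

Now fix a nonzero $\mathbb F_2$-linear $\lambda:F\to\mathbb F_2$, and draw $a,s\in F$ uniformly and independently. Let request number $t=0,1,\dots$, when made in a test of $i$, be
$$e\mapsto\lambda\Big(a\sum_{j<i}e_js^{tk+j}\Big).$$
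Fix a sequence of replies, which determines the tests. Requests with $i\le j^*$ have value zero. The others have the form $\lambda(aP_t(s))$, where the $P_t$ are nonzero polynomials of degree below $32\kappa k$, no two of which share a monomial. For any nonempty sum $P$ of them,
$$0\le\mathbb E\,(-1)^{\lambda(aP(s))}=\Pr[P(s)=0]\le32\kappa k/q.$$
Expanding the indicator of the reply sequence in characters shows that its probability is within $32\kappa k/q$ of its probability under independent uniform maps. There are at most $k^{32}$ reply sequences, so the failure probability grows by at most $32\kappa k^{-7}\le k^{-2}$. □

## 3 The Robust Game

Both of our games have the same *opening*. The challenger publicly names an output gate, that is, a position in $\mathrm{sol}(D)$. The proposer publicly announces a value for it. The challenger is then deemed to claim the opposite value, so the gate is disputed.

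**Theorem 1.** *There are a constant $\gamma>0$ and a logarithmic-space algorithm that converts each integer LP problem $D$ of length $N$ into a game of size $N^{O(1)}$ with the following properties.*

*(a) The tree, the information sets, and the chance probabilities depend only on $N$. Each payoff is $0$, $1/2$, or $1$, and depends on at most one bit of $D$.*

*(b) Every $\gamma/(\log N)^2$-optimal strategy of the proposer announces each bit of $\mathrm{sol}(D)$ correctly with probability greater than $1/2$.*

*Proof.* Let $k=2^\kappa\ge16$ be least such that $k^k$ is at least the number of gates, and pad the circuit to $n=k^k$ gates. This increases its size polynomially, and $\log n=k\kappa$. Let $F$ and $q$ be as in Lemma 2. For an arbitrary circuit, we construct the subgame that follows the opening so that
$$\text{its value is }\tfrac12\text{ after a true announcement, and at most }\tfrac12-\tfrac1{72(\log n)^2}\text{ after a false one.}\tag{1}$$

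*Step 1: Searches.* Write the gates in base $k$. They are then the leaves of a tree whose nodes are the digit strings $u$ of length $|u|\le k$. Given a *key* $r=(r_1,\dots,r_k)\in F^k$, define $\mathbb F_2$-linear maps $h_u:\mathbb F_2^n\to F$ as follows. If $u$ is a leaf, $h_u$ is the value of gate $u$. Otherwise,
$$h_u=\sum_{j=0}^{k-1}(r_{|u|+1})^j\,h_{uj}.\tag{2}$$
Let $Q_u=(h_{u0},\dots,h_{u(k-1)})$, a question of $40\log n$ bits. The map $h_u$ involves only gates below $u$, and $Q_u$ does not depend on $r_{|u|+1}$.

A *search* draws a uniform key and descends from the root in $k$ *stages*. At node $u$ it runs the procedure of Lemma 2 with fresh coins. When the procedure requests a map $\varphi$, the referee asks both players the question $\varphi\circ Q_u$ and passes back the discrepancy. When the procedure returns $j$, the search moves to $uj$.

At every node reached, some disputed map involves no gate beyond the last leaf below that node. This holds at the root because of the opening, and it is preserved by Lemma 2(a). On reaching a leaf $g$, the search therefore finishes by applying Lemma 1. It either catches a player or finds a witness $w<g$. In all it asks at most $R:=34k\kappa$ questions.

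*Step 2: Experiments and links.* An *experiment* is a randomized procedure that puts questions to both players and outputs a bit. A *link* is an experiment in which some questions are marked, possibly as a function of the coins and earlier replies. Each marked question must be either

- *idle*: its replies are never used; or
- *redundant*: it is a specified linear function of an earlier unmarked question.

A player is *excused* if the marked questions are not put to that player. The referee then fills in the reply to each redundant question by applying the specified function to that player's earlier reply. The link *joins* the experiment in which neither player is excused to the one in which both are. The essential observation is that excusing a truthful player changes neither the output nor the questions put to the other player.

*Step 3: The list of links.* Consider two searches with independent coins, run one after the other. Make the following definitions for each $\ell\in\{1,\dots,k\}$ and for each of the two ways of calling one search *primary* and the other *secondary*.

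Let $w$ be the witness of the primary search, $w_\ell$ its $\ell$th digit, and $w^\ell$ the string of its first $\ell$ digits. The maps $h$ and $Q$ below use the key $r$ of the secondary search, and $u$ is the node which that search reaches after $\ell-1$ stages. Each experiment below contains the primary search in full. If that search has no witness, questions that involve $w$ are skipped and the output is 0.

- $\mathcal A_\ell$ runs both searches. It outputs 1 if $u=w^{\ell-1}$ and stage $\ell$ of the secondary search returns a digit greater than $w_\ell$.
- $\mathcal B_\ell$ has the same output rule, but the secondary search ends with stage $\ell$. In that stage the referee asks only $Q_u$, and runs Lemma 2 privately on the discrepancy.
- $\mathcal C_\ell$ asks the questions of $\mathcal B_\ell$ and then, at the very end, $h_{w^\ell}$. It outputs 1 if the players agree on this last question.
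- $\mathcal C'_\ell$ is the same as $\mathcal C_\ell$, except that when $u=w^{\ell-1}$ the last replies are filled in from the replies to $Q_u$.
- $\mathcal D_\ell$ runs the primary search alone and then asks $h_{w^\ell}$. It outputs 1 if the players agree on it.
- For $\ell<k$, both $\mathcal E_\ell$ and $\mathcal E'_\ell$ run the primary search alone and then ask $Q_{w^\ell}$, obtaining a discrepancy $e\in F^k$. The first outputs 1 if $\sum_j(r_{\ell+1})^je_j=0$. The second outputs 1 if $e_{w_{\ell+1}}=0$.

These experiments are joined by the following chains of links.

(i) *From $\mathcal A_\ell$ to $\mathcal B_\ell$.* Remove the questions of the secondary search that follow stage $\ell$, one per link and last first.[^1] Each is idle when it is removed. Next, insert $Q_u$ as an idle question just before stage $\ell$. Finally, mark all the questions $\varphi\circ Q_u$ of that stage as redundant.

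(ii) *From $\mathcal C'_\ell$ to $\mathcal D_\ell$.* One link joins $\mathcal C'_\ell$ to $\mathcal C_\ell$. In $\mathcal C_\ell$ the question $Q_u$ is idle, so remove it. Then remove the rest of the secondary search, one question per link and last first. Chains (i) and (ii) together have at most $R+4$ links.

(iii) *From $\mathcal D_\ell$ to $\mathcal E_\ell$, and from $\mathcal D_{\ell+1}$ to $\mathcal E'_\ell$.* Insert $Q_{w^\ell}$ as an idle question before the last question. Then mark the last question as redundant, using (2) in the first case and a coordinate projection in the second. Each chain has two links.

(iv) *From $\mathcal D_k$ to an experiment that always outputs 0.* The last question of $\mathcal D_k$ asks for the value of gate $w$, on which the players have already disagreed. Mark it as redundant.

[^1]: The number of questions can vary from play to play. Formally, cap the number asked in this part of the search, and lower the cap by one at each link.

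*Step 4: The game.* After the opening, the challenger privately chooses one of two kinds of move.

She may *audit* the first or the second search. Both searches are then run. She receives 1 if the proposer is caught in the audited search, and $1/2$ otherwise.

Alternatively, she may choose a link from Step 3 and a sign. A hidden fair coin decides whether the proposer is excused. The challenger is never excused. With sign $+$, she receives the output if he was not excused, and one minus the output if he was. With sign $-$, these two payoffs are interchanged.

Chance draws the keys and all other coins of both searches in secret. Each player observes only the opening, his or her own moves, and the questions put to him or her. In particular, the game has perfect recall.

An audit always gives the challenger at least $1/2$. Suppose that the announcement is true and the proposer replies truthfully. He is then never caught. In a link, neither the challenger's questions nor the output depends on the fair coin, so she receives exactly $1/2$ in expectation, however she plays. This proves the first half of (1).

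*Step 5: A false announcement is punished.* Suppose that the announcement is false. Fix any strategy of the proposer, and let the challenger reply truthfully. She is then never caught.

Since the proposer sees only his own questions, his strategy determines a probability $p(\mathcal X)$ of output 1 for each experiment $\mathcal X$ above, regardless of the link in which $\mathcal X$ appears. Excusing the truthful challenger would change nothing. So by choosing a link that joins $\mathcal X$ to $\mathcal X'$, with the better sign, she obtains $\frac12+\frac12|p(\mathcal X)-p(\mathcal X')|$.

Let $\delta$ be the largest of these differences and of the two probabilities that an audit catches the proposer. The challenger can obtain $(1+\delta)/2$, and it remains to bound $\delta$ from below.

In $\mathcal E_\ell$ and $\mathcal E'_\ell$ the proposer faces the same questions, none of which depends on $r_{\ell+1}$. If $e_{w_{\ell+1}}\ne0$, the polynomial $\sum_je_jz^j$ is nonzero and has fewer than $k$ roots. Hence $p(\mathcal E_\ell)\le p(\mathcal E'_\ell)+k/q$. By (iii), $p(\mathcal D_\ell)\le p(\mathcal D_{\ell+1})+4\delta+k/q$, and by (iv), $p(\mathcal D_k)\le\delta$. Thus
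$$p(\mathcal D_\ell)\le4k\delta+k^2/q.\tag{3}$$

In $\mathcal B_\ell$, the discrepancy $e$ on $Q_u$ is independent of the coins that Lemma 2 uses in stage $\ell$. So, except with probability $2/k^2$, all entries of $e$ before the returned digit vanish. If they do vanish and $\mathcal B_\ell$ outputs 1, then $u=w^{\ell-1}$ and $e_{w_\ell}=0$. On that event $\mathcal C'_\ell$, which begins with the same questions, outputs 1. Hence $p(\mathcal B_\ell)\le p(\mathcal C'_\ell)+2/k^2$. Combining this with (i), (ii), and (3) gives
$$p(\mathcal A_\ell)\le(R+4+4k)\delta+2/k^2+k^2/q.\tag{4}$$

Finally, run both searches in full, and suppose that neither catches the proposer. They then end at leaves $g,g'$ with witnesses $w<g$ and $w'<g'$, where we name them so that $g\le g'$. Then $g'>w$. So $g'$ has the larger digit in the first position $\ell$ at which it differs from $w$, and the corresponding $\mathcal A_\ell$ outputs 1. The two audits and the $2k$ experiments $\mathcal A_\ell$ all ask the same questions. The union bound and (4) therefore give
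$$1\le2\delta+2k\big[(R+4+4k)\delta+2/k^2+k^2/q\big]\le71k^2\kappa\,\delta+\tfrac12 .$$
Since $\kappa\ge4$ and $\log n=k\kappa$, we obtain $\delta\ge1/(36(\log n)^2)$. This proves the second half of (1).

*Step 6: Conclusion.* By (1), the whole game has value $1/2$. Suppose that a strategy announces some output gate falsely with probability $\pi$. By naming that gate, the challenger holds the proposer to $1/2-\pi/(72(\log n)^2)$. Since $\log n=O(\log N)$, part (b) follows for a sufficiently small $\gamma$.

Only the payoffs of audits depend on $D$, and each depends on at most one bit. This gives (a).

There are $O(kR)$ links. A search uses $3k$ random field elements, or $120\log n$ bits, and receives $O(\log n)$ bits of replies. An experiment adds at most two further questions, each of $O(\log n)$ bits. So every node has a description of length $O(\log n)$, and the size is polynomial. From that description one can simulate the referee, and compute any coefficient of any question, in logarithmic space. Information sets are identified by comparing questions coefficient by coefficient. The game can therefore be written down in logarithmic space. □

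**Corollary 1.** *Given a game of size $S$ with rational data, approximating its value to within $1/(\log S)^2$ is P-complete under logarithmic-space reductions.*

*Proof.* The value of a game with perfect recall can be computed exactly in polynomial time (Koller and Megiddo, 1992). Deciding whether a circuit outputs 1 is P-complete (Ladner, 1975). Given a circuit and its input, take the subgame that follows the announcement 1. A key alone has $q^k=n^{40}$ possible values, so $\log S\ge40\log n$. The gap in (1) thus exceeds $2/(\log S)^2$. □

**Remark 1.** Matrix games cannot replace the extensive form in Theorem 1. Suppose that each LP problem of length $N$ is assigned a matrix game with payoffs in $[0,1]$ and at most $S\ge2$ rows and columns. Suppose also that a rule depending only on $N$ recovers a solution from every pair of $\varepsilon$-optimal strategies, where $0<\varepsilon\le1$. Each player has an $\varepsilon$-optimal strategy that is uniform on a multiset of $O(\varepsilon^{-2}\log S)$ pure strategies (Lipton and Young, 1994). There are only $2^{O(\varepsilon^{-2}(\log S)^2)}$ pairs of such strategies. But the programs $\max\{x:0\le x\le b\}$ supply $2^{\Omega(N)}$ problems, no two of which share a solution. Hence $S\ge2^{\Omega(\varepsilon\sqrt N)}$.

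**Remark 2.** Multiplicative-weights learning solves a matrix game in a number of rounds polynomial in $\log S$ and $1/\varepsilon$. The guarantees for extensive-form methods, such as counterfactual regret minimization (Zinkevich et al., 2007), grow polynomially with the size of the game. Corollary 1 supplies a reason. A polynomial-work algorithm with parallel time polynomial in $\log S$ and $1/\varepsilon$ would imply NC = P. Even parallel time $S^{o(1)}\varepsilon^{-O(1)}$ would give every problem in P a polynomial-work algorithm with parallel time $N^{o(1)}$.

**Remark 3.** Each link makes the proposer pay if his behavior depends on whether an irrelevant question was asked. This is a no-signaling condition of the kind used by Kalai, Raz, and Rothblum (2014), enforced here by payoffs. The overlapping information sets along a chain recall Rubinstein's (1989) electronic mail game.

**Remark 4.** Unlike the game of Brooks and Reny, ours requires integer data and contains the wiring of a polynomial-time algorithm, although the designer never runs that algorithm. It gives no new proof of strong duality, and the degree of the polynomial bounding its size is very large.

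## 4 Addendum: Constant Accuracy

At a slightly superpolynomial size, the permitted error need not shrink at all.

**Theorem 2.** *Fix $0<\varepsilon<1/2$. Each integer LP problem $D$ of length $N$ can be converted, in space $O(\log N\log\log N)$, into a game of size $N^{O(\log\log N)}$ that satisfies Theorem 1(a) and has the following property. Every $\varepsilon$-optimal strategy of the proposer announces each bit of $\mathrm{sol}(D)$ correctly with probability greater than $1/2$. The implied constants depend on $\varepsilon$.*

The proof needs a version of the sum-check protocol of Lund, Fortnow, Karloff, and Nisan (1992) that uses only $O(\log n)$ bits. As in multiplicity codes (Kopparty, Saraf, and Yekhanin, 2014), we retain low-order derivatives along with values. This lets one player steer around unlucky coins.

**Lemma 3.** *For each $\eta>0$ there is a constant $d$ for which the following holds. For $n=2^m$ there are linear maps $H_\rho:\mathbb F_2^n\to\mathbb F_2^d$, indexed by keys $\rho\in\{1,2,3\}^{O(m)}$, and an exchange of $O(m)$ bits. The exchange starts from a claim by the challenger about one coordinate of a vector $y$. It either aborts or ends with her claim about one coordinate of $H_\rho(y)$.*

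*(a) If her initial claim and her replies are true, then so is any final claim.*

*(b) If her initial claim is false, and $\rho$ is uniform and independent of all she has seen, then the proposer can ensure a false final claim with probability at least $1-\eta$.*

*Proof.* Let $M_1,M_2,M_3$ be invertible $2\times2$ matrices over $\mathbb F_2$ whose first rows are the three nonzero vectors. Index coordinates by $z\in\{0,1\}^m$.

A *pass* uses $m$ fresh symbols of the key. For $i=1,\dots,m$ in turn, it applies $M_{\rho_i}$ to each pair of coordinates whose indices differ only in position $i$, with $z_i=0$ listed first. It then keeps the coordinates whose indices have at most $0.4m$ ones. By the entropy bound there are at most $2^{0.98m}$ of these. Pad them with zeros to length $2^{m'}$, where $m'=\lceil0.98m\rceil$.

Repeat passes until the exponent is at most a constant $m_0\ge100$, and pad to length $d=2^{m_0}$. This defines $H_\rho$. Each pass has $m'\le0.99m$, so the key has length $O(m)$.

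The exchange follows this computation. Before $\rho_i$ is revealed, the challenger states the value of the coordinate paired with the one she has claimed. Applying $M_{\rho_i}$ turns her two claims into claims about two new coordinates, and the proposer selects one. The exchange aborts if a pass discards the selected coordinate. Part (a) is immediate.

For (b), the errors in her two claims form a nonzero vector. So with conditional probability exactly $2/3$, the new claim with $z_i=0$ is false, and the proposer selects it. Otherwise the other claim is false, and he selects that one. By Hoeffding's inequality, a pass with exponent $m$ aborts with probability at most $\exp(-2m/225)$. The passes have distinct exponents greater than $m_0$, so the total is at most $\eta$ when $m_0$ is large. □

*Proof of Theorem 2.* Choose $\eta>0$ with $(\eta+\varepsilon)/(1-\eta)<1/2$. Pad the circuit to $n=2^m$ gates, and put $s_0=\lceil\log(4m/\eta)\rceil$ and $K=\lceil4s_0/\eta\rceil$. Let $v^t$ be $v$ with the gates numbered $t$ or higher set to zero.

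After the opening, chance draws independent uniform keys $\rho^1,\dots,\rho^K$ and a uniform index $\sigma\in\{1,\dots,K\}$. The proposer sees all the keys, but not $\sigma$. The challenger sees $\sigma$ and all the keys except $\rho^\sigma$.

Start with $L=0$ and $U=n$. While $U-L>1$, put $t=(L+U)/2$. The proposer states values for $H_{\rho^i}(v^t)$, $i=1,\dots,K$. The challenger sees those with $i\ne\sigma$, and publicly goes *left* ($U:=t$), goes *right* ($L:=t$), or *stops*. Let $t^*=t$ if she stops, and let $t^*=L$ if the interval closes.

She then disputes either the opening announcement or one stated bit that she has seen, and Lemma 1 is applied. A caught player loses. If there is a witness $w\ge t^*$, she loses. Otherwise Lemma 3 is applied with the key $\rho^\sigma$, starting from her claim about coordinate $w$ of $v^{t^*}$. In that case the proposer wins exactly when the exchange ends with a claim that contradicts his stated value of $H_{\rho^\sigma}(v^{t^*})$. The winner receives 1.

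Suppose that the announcement is true and the proposer is truthful. He is never caught, and the challenger's claim about any witness is false. Nothing she sees before the exchange depends on $\rho^\sigma$. By Lemma 3(b), he wins with probability at least $1-\eta$.

Now suppose that the announcement is false. In each round, let $W$ be the set of indices whose stated values are false, and let $s=|W\setminus\{\sigma\}|$, which the challenger knows. She goes right if $s=0$. Otherwise she stops with probability $2^{1-s}$ and goes left with the remaining probability.

If she stops, she disputes a false bit from the current round. If the interval closes, she disputes a false bit from the round with $t=U$, or the announcement if $U=n$. She is truthful thereafter. In either case she is not caught, and any witness satisfies $w<t^*$. By Lemma 3(a), she can lose only if the proposer has stated a false value of $H_{\rho^\sigma}(v^{t^*})$.

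Fix the keys and a pure strategy of the proposer. Define the *main line* of play by going right when $W$ is empty and left otherwise. Its sets $W_1,\dots,W_m$ do not depend on $\sigma$. Put $\beta_i=2^{1-|W_i|}$ if $W_i$ is nonempty, and $\beta_i=0$ otherwise.

Play leaves the main line in round $i$ either by stopping, or by going right when $W_i=\{\sigma\}$. Conditional on $\sigma$ and on reaching that round, it leaves with probability $\beta_i$ if $\sigma\notin W_i$, and with probability $\min(1,2\beta_i)\ge\beta_i$ if $\sigma\in W_i$. The challenger wins if play never leaves the main line, or if it leaves in a round with $\sigma\notin W_i$. So the proposer wins with probability at most
$$\sum_{i=1}^m\frac{|W_i|}{K}\,2\beta_i\prod_{j<i}(1-\beta_j)\le\frac{2s_0}{K}+2m\,2^{-s_0}\le\eta .$$
Here the rounds with $|W_i|\le s_0$ are bounded using $\sum_i\beta_i\prod_{j<i}(1-\beta_j)\le1$, and the others using $\beta_i\le2^{-s_0}$.

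The value of the game is thus at least $1-\eta$. A strategy that announces some bit falsely with probability $\pi$ guarantees at most $1-\pi(1-\eta)$. If it is $\varepsilon$-optimal, then $\pi\le(\eta+\varepsilon)/(1-\eta)<1/2$.

Finally, $D$ enters only through Lemma 1. A play is described by $O(Km)=O(m\log m)$ bits, and the referee can be simulated in that much space. □

We have not obtained polynomial size and constant accuracy together. Whether a single game can have both remains open.
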